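# The limits of coordinate-wise $e$-spacing tests: a logarithmic threshold for Rosenblatt residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate $e$-spacing tests bet on one coordinate of a Rosenblatt transform at a time. They therefore miss any alternative under which every monitored coordinate is uniform. We ask whether coordinates from other orderings can close this gap. For strictly positive continuous null densities on $[0,1]^d$, $d\ge2$, the answer depends on the modulus of continuity of the null.

Among nulls with modulus $o(\{\log(1/\delta)\}^{-\beta})$, where $0\le\beta<1$, a Baire-generic one is determined within the bounded densities by the marginal laws of just two residuals. The maximum spacing test on these residuals is then consistent against every bounded alternative. For a generic continuous null, it is consistent against every alternative with finite Kullback–Leibler divergence.

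The exponent $1$ is the exact threshold for coordinate-wise tests that use one ordering together with the $d$ raw coordinates. Every Dini-continuous null has a continuous alternative against which all such tests have power at most their level. Every $C^1$ null has a bounded alternative that defeats all $d!$ orderings at once.

## 1 Introduction

### 1.1 Background

The transform of Rosenblatt (1952) reduces a multivariate goodness-of-fit problem to testing uniformity on a cube. Joint uniformity of the transformed vector identifies the null; see Justel et al. (1997) and Covington and Miller (2026). Dependence on the ordering of the variables has motivated tests that combine orderings (Dovern and Manner, 2020; Pournaderi, 2026).

Hao and Chan (2026, Section 6) construct anytime-valid tests from the spacings of the individual transformed coordinates, and propose aggregating over the $d!$ orderings. Their consistency theorems assume that some transformed coordinate is non-uniform. Their supplement identifies this as a limitation, and shows that a correlated normal null can nevertheless reveal a wrong correlation. This raises the question studied here: *for which nulls can the assumption be removed by using more orderings?*

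Finitely many linear projections do not determine a general density (Heppes, 1956; Gutmann et al., 1991). For nonlinear statistics, the question is dual to approximation by sums of univariate functions. By Kolmogorov (1957), $2d+1$ suitably chosen continuous statistics determine every law on the cube. By Vitushkin and Henkin (1967), sums built from finitely many $C^1$ statistics are not uniformly dense; see also Kaufman (1974). Kolmogorov's construction does not answer our question, because Rosenblatt residuals are dictated by the null and cannot be chosen freely.

The closest statistical result concerns forecasting. Gneiting and Resin (2023, Example 2.4) exhibit a forecast that is probabilistically and marginally calibrated but not auto-calibrated. These two calibration conditions correspond to the two residuals used below.

### 1.2 Setup for coordinate-wise tests

Let $d\ge2$ and $\Omega=[0,1]^d$. Write $z=(x,y)$ with $x\in[0,1]^{d-1}$ and $y\in[0,1]$. We observe i.i.d. vectors $Z_1,Z_2,\ldots\sim P$ with natural filtration $\{\mathcal F_t\}$, and test $\mathcal H_0:P=P_0$. Unless stated otherwise, $P_0$ has a continuous, strictly positive density $f$ on $\Omega$. Increasing changes of the individual coordinates do not affect the residuals, so the results transfer to $\mathbb R^d$.

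A *residual* is a null conditional distribution function $F_0(z_j\mid z_S)$ with $j\notin S$. Each residual is uniform under $P_0$. Put
$$
f_X(x)=\int_0^1f(x,s)\,ds,\qquad T_f(x,y)=F_0(y\mid x)=\frac1{f_X(x)}\int_0^yf(x,s)\,ds .
$$
We consider three families $\mathcal R_2\subseteq\mathcal R_+\subseteq\mathcal R_{\rm all}$:

- $\mathcal R_2$ consists of $T_f$ and the marginal residual $F_0(y)$.
- $\mathcal R_+$ consists of the $d$ residuals of the natural ordering and the $d$ marginal residuals.
- $\mathcal R_{\rm all}$ consists of the residuals of all $d!$ orderings.

An alternative $P\ne P_0$ is *invisible* to $\mathcal R$ if $R(Z_1)$ is uniform under $P$ for every $R\in\mathcal R$. It is called bounded or continuous if its density is. We write $|A|$ for Lebesgue measure.

The contributions are as follows.

- **Reduction.** The maximum spacing test is consistent against every absolutely continuous alternative that is not invisible. No coordinate-wise $e$-process has power above its level against an invisible one.
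- **Construction.** For a generic null with logarithmic modulus of exponent $\beta<1$, no bounded alternative is invisible to $\mathcal R_2$. To our knowledge, no null was previously known for which finitely many Rosenblatt marginals suffice.
- **Lower bounds.** Every Dini-continuous null has an alternative invisible to $\mathcal R_+$, so the critical exponent for this family is $1$. An adaptation of the classical $C^1$ argument treats $\mathcal R_{\rm all}$.

Section 2 gives the reduction, Section 3 the construction, and Section 4 the lower bounds. Proofs and open questions are collected in the appendices.

## 2 Coordinate-wise $e$-processes

### 2.1 Fundamental principle

**Definition 2.1.** A *coordinate-wise $e$-process* on a finite family $\mathcal R$ is a convex combination of processes
$$
\Lambda_n=\prod_{t=1}^n\lambda_t,\qquad \lambda_t=\sum_{R\in\mathcal R}w_{t,R}\,b_{t,R}(R(Z_t)).
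$$
The probability weights $w_{t,R}$ and the functions $b_{t,R}\ge0$ are $\mathcal F_{t-1}$-measurable, and $\int_0^1b_{t,R}\le1$.

The bets may depend on the entire multivariate past. The definition includes the multivariate statistics of Hao and Chan (2026, Section 6), with their argmax, softmax, average and switch combinations.

**Proposition 2.1.** *If $P$ is invisible to $\mathcal R$, every coordinate-wise $e$-process on $\mathcal R$ satisfies $P(\sup_n\Lambda_n\ge1/\alpha)\le\alpha$.*

### 2.2 Maximum spacing

Let $D_{t-1}$ be the largest spacing, boundary spacings included, in the samples $R(Z_1),\ldots,R(Z_{t-1})$ over all $R\in\mathcal R$. Let $I_t$ indicate that the corresponding residual of $Z_t$ falls in that spacing. With $\ell_t=(\log t)/t$, define
$$
\Lambda_n^{\mathcal R}=\prod_{t=2}^n\Big(\frac{\ell_t}{D_{t-1}}\Big)^{I_t}\Big(\frac{1-\ell_t}{1-D_{t-1}}\Big)^{1-I_t}.
$$
When $\mathcal R$ comes from one ordering, this is the maximum spacing statistic of Hao and Chan. The following converse to Proposition 2.1 does not need their separation condition.

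**Proposition 2.2.** *Suppose $P\ll P_0$ and $R(Z_1)$ is non-uniform for some $R\in\mathcal R$. Then $\liminf_n(\log\Lambda_n^{\mathcal R})/(\log n)^2>0$ almost surely.*

It remains to decide when invisible alternatives exist.

## 3 Two residuals suffice for a generic rough null

Let $\omega_u$ denote the modulus of continuity of $u$, with the maximum distance on $\Omega$. For $\beta\ge0$, let $\mathcal B_\beta$ be the Banach space of functions with $\omega_u(\delta)\{\log(e/\delta)\}^\beta\to0$ as $\delta\downarrow0$, normed by
$$
\|u\|_{(\beta)}=\|u\|_\infty+\sup_{0<\delta\le1}\omega_u(\delta)\{\log(e/\delta)\}^\beta .
$$
Thus $\mathcal B_0=C(\Omega)$. Let $\mathcal P_\beta$ be the set of strictly positive densities in $\mathcal B_\beta$. It is open in a closed hyperplane, so it is a Baire space. Smooth densities are dense in it by mollification.

**Theorem 3.1 (Generic identification).** *Let $0\le\beta<1$. There is a dense $G_\delta$ set $\mathcal G_\beta\subseteq\mathcal P_\beta$ such that, for every $f\in\mathcal G_\beta$:*

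1. *A density in $L^r(\Omega)$, for any $r>1/(1-\beta)$, is determined among such densities by the two univariate laws of $Y$ and $T_f(X,Y)$.*
2. *If $\beta=0$, the same holds among all laws with $\mathrm{KL}(P\,\|\,P_0)<\infty$.*

Theorem 3.1 and Proposition 2.2 give an omnibus test.

**Corollary 3.1 (Consistency).** *Let $f\in\mathcal G_\beta$. Against every alternative in the classes of Theorem 3.1, $\Lambda_n^{\mathcal R_2}\to\infty$ almost surely. So does the average of the maximum spacing statistics of two orderings, one starting with $y$ and one ending with $y$.*

The proof perturbs a smooth null until $g(T_f)-g(y)$, for a suitable $g$, imitates a multiple of a prescribed function $\psi(x,y)$. Call a continuous $W:\mathbb R\to[0,C_0]$ a *$k$-weight* if $\int_0^1W=1$ and $W$ has period $1/N$ for an integer $N\ge k$. Here $C_0$ is an absolute constant fixed in Appendix B.1.

**Lemma 3.1.** *Let $0\le\beta<1$, let $f$ be a smooth positive density, and let $\psi$ be smooth. There is a constant $C$ with the following property. For all integers $m\ge C$ and $J\ge m^2$, and all $0<\varepsilon<1/C$, there are a smooth positive density $\tilde f$, a continuous $g$, an $m$-weight $W$, and a set $E\subseteq\Omega$ with $|E|\le Cm/J$, such that*
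$$
\|\tilde f-f\|_{(\beta)}\le C\{m^{-1}(\log J)^\beta+\varepsilon(J\log m)^\beta\},\tag{1}
$$
$$
\Big|\frac{g(T_{\tilde f}(x,y))-g(y)}{\varepsilon}-\psi(x,y)W(y)\Big|\le C\varepsilon+\frac C\varepsilon\mathbb 1_E(x,y).\tag{2}
$$

The lemma explains the threshold. Ignoring $m$, the perturbation is small when $\varepsilon\ll J^{-\beta}$, and the integrated error is small when $\varepsilon\gg J^{-1}$. These requirements are compatible exactly when $\beta<1$.

## 4 Invisible alternatives for regular nulls

### 4.1 One ordering and the raw coordinates

**Theorem 4.1 (Dini nulls).** *Suppose that $f$ is continuous and strictly positive, and that*
$$
\int_0^1\ \sup_{x,\ |y-y'|\le\delta}|f(x,y)-f(x,y')|\ \frac{d\delta}{\delta}<\infty .\tag{3}
$$
*Then there is a continuous positive density $p\neq f$ under which $X$, $Y$ and $T_f(X,Y)$ each have their null law. In particular, $p$ is invisible to $\mathcal R_+$.*

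Condition (3) holds for every Hölder density and throughout $\mathcal P_\beta$ when $\beta>1$. Combining the preceding results gives the threshold.

**Corollary 4.1 (Critical exponent).** *Consider coordinate-wise $e$-processes on $\mathcal R_+$.*

1. *If $0\le\beta<1$, then for a generic null in $\mathcal P_\beta$, one of them is consistent against every bounded alternative.*
2. *If $\beta>1$, then every null in $\mathcal P_\beta$ has a continuous alternative against which all of them have power at most $\alpha$.*

**Remark 4.1.** Regard $T_f(X,\cdot)$ as a forecast of $Y$, with $X\sim f_X$. Uniformity of the two residuals in $\mathcal R_2$ is then probabilistic and marginal calibration. For a generic continuous $f$, these two properties force the forecast to be the true conditional law, provided that $\mathrm{KL}(P\,\|\,P_0)<\infty$. Under (3), this implication always fails.

### 4.2 All orderings

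The next result adapts the compactness argument behind the theorem of Vitushkin and Henkin (1967), in the conditional-expectation form familiar from Breiman and Friedman (1985).

**Theorem 4.2 (Smooth nulls).** *Let $f$ be any density on $\mathbb R^d$, $d\ge2$. Suppose that, on some nonempty open set, $f$ is bounded away from zero and all residuals are $C^1$. Then some alternative $p$ with $1/2\le p/f\le3/2$ on $\{f>0\}$ is invisible to $\mathcal R_{\rm all}$.*

The assumption holds for every positive $f\in C^1(\Omega)$ and every nondegenerate multivariate normal or $t$ null. For these nulls, aggregating over all $d!$ orderings cannot remove the non-uniformity assumption of Hao and Chan.

## Appendix A. Proofs of main results

### A.1 Proof of Proposition 2.1

Under $P$, each $R(Z_t)$ is uniform and independent of $\mathcal F_{t-1}$. Hence $E_P(\lambda_t\mid\mathcal F_{t-1})\le1$, and $\Lambda_n$ is a nonnegative supermartingale under $P$. Ville's inequality applies. ∎

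### A.2 Proof of Proposition 2.2

Let $Q_t=P(I_t=1\mid\mathcal F_{t-1})$. Each residual has a continuous distribution function under $P$. After applying that function, $Q_t$ is a spacing of a uniform sample. The largest spacing of $t$ uniform points is almost surely asymptotic to $\ell_t$ (Slud, 1978). Thus $\limsup_t Q_t/\ell_t\le1$.

Some residual gives probability $\rho|A|$ to an interval $A$, where $\rho<1$. Fix $c>1$ with $c\rho<1$. Divide $A$ into $K=\lfloor|A|/(c\ell_t)\rfloor$ equal cells, with probabilities $p_i$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). By this and Jensen's inequality, the probability that no cell is empty at time $t-1$ is at most
$$
\prod_{i=1}^K\{1-(1-p_i)^{t-1}\}\le\exp\{-K(1-\rho|A|/K)^{t-1}\}=\exp\{-t^{1-c\rho+o(1)}\}.
$$
By Borel–Cantelli, $\delta_t:=D_{t-1}/\ell_t\ge c$ eventually.

Write $\lambda_t$ for the $t$th factor of $\Lambda_n^{\mathcal R}$. For all large $t$,
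$$
\begin{aligned}
m_t:=E_P(\lambda_t^{-1/2}\mid\mathcal F_{t-1})
&\le Q_t\sqrt{\delta_t}+(1-Q_t)\{1-\ell_t(\delta_t-1)/2\}\\
&=1-\ell_t(\sqrt{\delta_t}-1)\Big\{\frac{(1-Q_t)(\sqrt{\delta_t}+1)}2-\frac{Q_t}{\ell_t}\Big\}\le1-\kappa\ell_t,
\end{aligned}
$$
where $\kappa=(\sqrt c-1)^2/4$. The nonnegative martingale $(\Lambda_n^{\mathcal R})^{-1/2}/\prod_{t=2}^nm_t$ is almost surely bounded. Therefore
$$
\log\Lambda_n^{\mathcal R}\ge2\kappa\sum_{t\le n}\ell_t-O(1)=\kappa(\log n)^2-O(1).\qquad∎
$$

### A.3 Proof of Theorem 3.1

The use of Baire's theorem follows Kahane's (1975) proof of Kolmogorov's theorem.

**Step 1: Open dense sets.** Fix a smooth $\psi$, an integer $k\ge1$, and a rational $q\ge1$ with $\beta q<1$. Let $\mathcal O(\psi,k,q)$ be the set of $f\in\mathcal P_\beta$ for which there are continuous $a,b$ and a $k$-weight $W$ such that
$$
\zeta:=a(y)+b(T_f(x,y))-\psi(x,y)W(y)
$$
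satisfies $\|\zeta\|_{L^q}<1/k$. This set is open, since $f\mapsto T_f$ is continuous in the uniform norm.

For density, start from a smooth $f$. Choose $\gamma\in(\beta,1/q)$ and an integer $K\ge2$ with $K\gamma q<K-1$. Apply Lemma 3.1 with $J=m^K$ and $\varepsilon=J^{-\gamma}$, and take $b=-a=g/\varepsilon$. As $m\to\infty$, the bound (1) tends to zero. By (2),
$$
\|\zeta\|_{L^q}\le C\varepsilon+Cm^{K\gamma-(K-1)/q}\to0 .
$$

When $\beta=0$, also define $\mathcal O'(\psi,k)$ by the requirement $\int e^{k|\zeta|}<2$. This set is open. It is dense because $J=m^2$ and $\varepsilon=(\log m)^{-1/2}$ make (1) tend to zero and give
$$
\int e^{k|\zeta|}\le e^{Ck\varepsilon}+Cm^{-1}e^{Ck(\varepsilon+1/\varepsilon)}\to1 .
$$

Let $\mathcal G_\beta$ be the intersection of all these sets, with $\psi$ ranging over a countable family of smooth functions dense in $C(\Omega)$.

**Step 2: Identification.** Let $f\in\mathcal G_\beta$, and let $h$ be the difference of two densities giving the same laws to $Y$ and to $T_f$. Then $h$ integrates every $a(y)+b(T_f)$ to zero. With $W_k,\zeta_k$ as in Step 1,
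$$
\int h\psi W_k=-\int h\zeta_k .\tag{4}
$$
The left side tends to $\int h\psi$. Indeed, $\int vW_k\to\int v$ for continuous $v$ by periodicity, and then for integrable $v$ because $W_k\le C_0$.

In part 1, we may assume $r<\infty$. Its conjugate exponent $r'$ satisfies $\beta r'<1$, so choose a rational $q\ge r'$ with $\beta q<1$. The right side of (4) tends to zero by Hölder's inequality.

In part 2, $\int|h|\log(1+|h|)<\infty$, because $f$ is bounded above and away from zero. The inequality $uv\le u\log(1+u)+e^v$ for $u,v\ge0$ gives
$$
\int|h\zeta_k|\le\frac1k\Big\{\int|h|\log(1+|h|)+2\Big\}\to0 .
$$
In both cases $\int h\psi=0$ for a dense family of $\psi$, so $h=0$. ∎

### A.4 Proof of Theorem 4.1

#### A.4.1 Preliminary and outline

Write $T_x=T_f(x,\cdot)$. These are $C^1$ diffeomorphisms of $[0,1]$ that depend continuously on $x$ in the $C^1$ topology. For a diffeomorphism $\varphi$, put $\varphi^*v=(v\circ\varphi)\varphi'$.

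It suffices to find a continuous $h\ne0$ whose $x$-, $y$- and $T$-marginals vanish:
$$
\int h(x,y)\,dy=0,\qquad\int h(x,y)\,dx=0,\qquad\int(T_x^{-1})^*h(x,\cdot)\,dx=0 .\tag{5}
$$
Then $p=f+\epsilon h$ works for small $\epsilon>0$.

If $T_x$ does not depend on $x$, take $h=u(x)k(y)$ with $\int u=\int k=0$. Otherwise, let $\Gamma$ be the group generated by the maps $T_xT_{x'}^{-1}$. Sliding $x$ to $x'$ shows that $\Gamma$ is path-connected in the $C^1$ topology, so its orbits are intervals. Fix an orbit $O$ with more than one point. By transitivity, $O$ is open. The interval $O'=T_x^{-1}(O)$ does not depend on $x$.

We distinguish two cases according to the derivatives at fixed points in $O$.

#### A.4.2 Case 1: $\gamma'(t)=1$ whenever $\gamma\in\Gamma$ fixes $t\in O$

Fix $t_*\in O$ and define $\varrho(\gamma(t_*))=1/\gamma'(t_*)$ for $\gamma\in\Gamma$. The case assumption makes $\varrho$ well defined on $O$, and the chain rule gives $\gamma^*\varrho=\varrho$.

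Every compact subinterval of $O$ is covered by $\{\gamma_s(t_*)\}$ for some continuous path $(\gamma_s)_{0\le s\le1}$ in $\Gamma$. The graph of $\varrho$ over this set is compact. Hence $\varrho$ is continuous.

Let $\tau(t)=\int_{t_*}^t\varrho$. In the coordinate $\tau$, the group acts by translations, so $\tau(O)=\mathbb R$. Put $\sigma=\tau\circ T_{x_*}$ for a fixed $x_*$. Then
$$
\tau(T_x(y))=\sigma(y)+a(x),\qquad y\in O',
$$
where $a$ is continuous and nonconstant.

Choose continuous probability densities $u_1,u_2,u_3$ in $x$, with disjoint supports, under which the laws $\mu_1,\mu_2,\mu_3$ of $a(x)$ have distinct means. Let $k$ be a continuous compactly supported probability density on $\mathbb R$. With indices modulo $3$, set
$$
h(x,y)=\sigma'(y)\sum_{i=1}^3u_i(x)\,\{(\mu_{i+1}-\mu_{i+2})*k\}(\sigma(y))
$$
for $y\in O'$, and $h=0$ elsewhere.

This function is continuous and nonzero. Its $x$-marginal vanishes term by term, and its $y$-marginal telescopes to zero. In the coordinate $\tau$, its $T$-marginal is $\sum_i\mu_i*(\mu_{i+1}-\mu_{i+2})*k=0$. Thus (5) holds.

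#### A.4.3 Case 2: some $\gamma\in\Gamma$ fixes $t_*\in O$ with $\gamma'(t_*)\neq1$

**Step 1: Contracting words.** Inverting $\gamma$ if necessary, assume $\gamma'(t_*)<1$. Choose $\eta>0$ such that $K=[t_*-2\eta,t_*+2\eta]\subset O$ and $\max_K\gamma'<1$. Put $K'=[t_*-\eta,t_*+\eta]$.

For each $s\in K$, compose a high power of $\gamma$ with an element taking $t_*$ to $s$. This gives $\varphi\in\Gamma$ with $\varphi(t_*)=s$ and $\varphi'<1/4$ on $K$. By compactness, there are finitely many such maps $\varphi_1,\ldots,\varphi_A$ and smooth functions $w_a\ge0$ satisfying
$$
\operatorname{supp}w_a\subset\varphi_a(\operatorname{int}K'),\qquad\sum_aw_a\le1,\qquad\sum_aw_a=1\text{ on }K .
$$

Each $\varphi_a$ is a word $T_{x_1}T_{x_2}^{-1}\cdots T_{x_{2n-1}}T_{x_{2n}}^{-1}$. Randomize its letters independently, using continuous densities $u_1,\ldots,u_{2n}$ supported in small balls around $x_1,\ldots,x_{2n}$. Let $\theta$ record $a$ and the randomized letters. Write $\varphi_\theta$ for the resulting map and $w_\theta=w_a$. Let $\nu$ be the sum over $a$ of the laws of $\theta$, so that $\nu$ has mass $A$.

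Take the balls so small that they do not cover the $x$-cube and that, for every $\theta$,
$$
\varphi_\theta'\le1/2\text{ on }K,\qquad\operatorname{supp}w_\theta\subset\varphi_\theta(\operatorname{int}K').
$$
Define
$$
Lk=\int\varphi_\theta^*(w_\theta k)\,\nu(d\theta).
$$
Let $C_K$ be the continuous functions on $\mathbb R$ that vanish outside $K$. Then $L$ maps $C_K$ into itself.

**Step 2: Realizing $k-Lk$ as a marginal.** Suppose $k\in C_K$ and $\int w_ak=0$ for all $a$. For the word with index $a$, put $v_0=w_ak$. For $i=1,\ldots,n$, define
$$
r_i=\int u_{2i-1}(x)\,T_x^*v_{i-1}\,dx,\qquad v_i=\int u_{2i}(x)\,(T_x^{-1})^*r_i\,dx,
$$
$$
h_{a,i}(x,y)=u_{2i-1}(x)(T_x^*v_{i-1})(y)-u_{2i}(x)r_i(y).
$$
All $v_i$ and $r_i$ have integral zero, so $h_{a,i}$ has zero $x$-marginal. Its $y$-marginal is $r_i-r_i=0$, and its $T$-marginal is $v_{i-1}-v_i$. Moreover, $v_n$ is the average of $\varphi_\theta^*(w_ak)$ over the letters.

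Consequently, $h_1=\sum_{a,i}h_{a,i}$ is continuous, has zero $x$- and $y$-marginals, and has $T$-marginal $k-Lk$. It vanishes when $x$ is outside the balls.

**Step 3: Cancelling a marginal.** Let $\mathcal D$ be the Banach space of $e\in C_K$ with
$$
\|e\|_{\mathcal D}=\|e\|_\infty+\sum_{j\ge0}\omega_e(2^{-j})<\infty .
$$
The following lemma is proved in Appendix B.2.

**Lemma A.1.** *There is a subspace $\mathcal D_0\subseteq\mathcal D$ of finite codimension whose elements all have the form $k-Lk$, with $k\in C_K$ and $\int w_ak=0$ for all $a$.*

Choose a continuous $u\ne0$ with $\int u=0$ and small support disjoint from the balls. Choose an open interval $B$ with $T_x(B)\subset K$ for all $x\in\operatorname{supp}u$. For $k_0\in C_c^\infty(B)$ with $\int k_0=0$, the function $h_0=u(x)k_0(y)$ has zero $x$- and $y$-marginals. By (3), its $T$-marginal belongs to $\mathcal D$.

The functions $k_0$ form an infinite-dimensional space. So for some $k_0\neq0$, this $T$-marginal belongs to $\mathcal D_0$. Step 2 supplies an $h_1$ with the same three marginals and with support disjoint from that of $h_0$. Then $h=h_0-h_1$ is nonzero and satisfies (5). ∎

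### A.5 Proof of Theorem 4.2

**Step 1: Transversal statistics.** In the given open set, choose a point maximizing the sum of the ranks of $(\nabla R,\nabla R')$ over all pairs of residuals, including equal pairs. Rank is lower semicontinuous, so all these ranks are constant nearby.

By the constant rank theorem, there are residuals $R_1,\ldots,R_M$ with nonzero, pairwise nonparallel gradients such that every residual is locally a function of one of them. Add a linear function $R_0$ whose gradient at the point is parallel to none of theirs. On a small ball $B_0$, each pair $(R_i,R_j)$, $i\neq j$, maps Lebesgue measure to a measure with bounded density.

**Step 2: Removing thin fibres.** Fix $c>0$ with $c\sum_i|R_i(B_0)|<|B_0|$. Let $q_i^n$ be the density of the image under $R_i$ of Lebesgue measure on $B_n$, and put
$$
B_{n+1}=\{z\in B_n:\ q_i^n(R_i(z))\ge c\text{ for all }i\}.
$$
Each fibre is removed at most once, and has density below $c$ when it is removed. The total measure removed is therefore at most $c\sum_i|R_i(B_0)|$, so $B=\bigcap_nB_n$ has positive measure. The marginal densities $q_i=\lim_nq_i^n$ on $B$ are, almost everywhere, either zero or at least $c$.

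**Step 3: A bounded orthogonal function.** Let $H_i\subset L^2(B)$ consist of the functions of $R_i$, with orthogonal projection $E_i$. For $i\ne j$, Steps 1 and 2 show that $E_i:H_j\to H_i$ has a bounded kernel. It is thus compact and takes values in $L^\infty$.

The summation map $\Sigma:\bigoplus_{i=0}^MH_i\to L^2(B)$ therefore satisfies $\Sigma^*\Sigma=I+\text{compact}$. The same holds with $H_0$ omitted. Hence $H=H_1+\cdots+H_M$ is closed and $H\cap H_0$ is finite-dimensional.

Choose a bounded $g_0\in H_0\setminus H$. Write its projection on $H$ as $\sum_{i\ge1}g_i$ with $g_i\in H_i$, and put $h=g_0-\sum_{i\ge1}g_i\neq0$. For $i\ge1$ we have $E_ih=0$, that is,
$$
g_i=E_ig_0-\sum_{j\ge1,\,j\ne i}E_ig_j\in L^\infty .
$$
So $h$ is bounded and orthogonal to every function of a single residual. Take $p=f+\epsilon h\mathbb 1_B$ with $\epsilon>0$ small. ∎

## Appendix B. Proofs of auxiliary results

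### B.1 Proof of Lemma 3.1

Constants may depend on $f,\psi,d$, but not on $m,J,\varepsilon$. We use the following bound. If $\|u\|_\infty\le A$ and $\operatorname{Lip}(u)\le AK$ with $K\ge1$, then
$$
\|u\|_{(\beta)}\le3A\{\log(eK)\}^\beta .\tag{6}
$$
It follows from $\omega_u(\delta)\le A\min(2,K\delta)$, since $\delta\{\log(e/\delta)\}^\beta$ is increasing on $(0,1]$.

**Step 1: Arithmetic slopes.** Put $\xi=1+1/m$ and $f(y\mid x)=f(x,y)/f_X(x)$. Divide the $x$-cube into cubes of side $1/m$. For a cube with centre $x_c$, choose $v_i\in m^{-2}\mathbb Z$ within $m^{-2}$ of $T_f(x_c,i/m)$, with $v_0=0$ and $v_m=1$.

The slope $m(v_{i+1}-v_i)$ equals $f(y\mid x)+O(1/m)$ throughout the corresponding cell. It lies in $[\xi^r,\xi^{r+1})$ for some integer $r$. Join $(i/m,v_i)$ to $((i+1)/m,v_{i+1})$ by two segments with slopes $\xi^r$ and $\xi^{r+1}$. Call the resulting function $S(x,y)$.

Since $\xi^m\ge2$, all exponents are bounded in absolute value by an integer $r_*\le Cm$. Each segment lies on a line through a point of $(m^{-2}\mathbb Z)^2$. It therefore has the form
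$$
A(y)=\xi^ry+c,\qquad|r|\le r_*,\qquad Nc\in\mathbb Z,\qquad N=m^2\{m(m+1)\}^{r_*}.\tag{7}
$$

Extend $S$ in $x$ by the nearest point of the cube, and in $y$ by odd reflection about $(0,0)$ and $(1,1)$. Convolve with a smooth probability kernel, even in each variable, of width $1/J$. The result $T_0$ is smooth and satisfies $T_0(x,0)=0$, $T_0(x,1)=1$, and
$$
\partial_yT_0=f(y\mid x)+O(1/m),\qquad|\nabla T_0|+|\nabla\partial_yT_0|\le CJ .
$$
Even kernels reproduce affine functions. Thus $T_0=S$ outside a set $E_0$ with $|E_0|\le Cm/J$. By (6),
$$
\|f_X\,\partial_yT_0-f\|_{(\beta)}\le Cm^{-1}(\log J)^\beta .\tag{8}
$$

**Step 2: A disjoint family of intervals.** We use a marker construction of the kind used to build Rokhlin towers. Put $\rho=1/(8J)$ and $N_j=Nm^{J-j}(m+1)^j$ for $1\le j\le J$. The *intervals of level $j$* are
$$
[k/N_j,\ (k+\rho)/N_j],\qquad k\in\mathbb Z .
$$
Call an interval *retained* if it meets no interval of a smaller level. Retained intervals are disjoint, and their family has period $1/N$.

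The $k$th interval of level $j$ can meet level $i<j$ only if $k\{m/(m+1)\}^{j-i}$ is within $\rho$ of an integer. Modulo one, these numbers are equidistributed over the multiples of $(m+1)^{-(j-i)}$. So the fraction of level-$j$ intervals that are not retained is at most
$$
\sum_{i<j}\{2\rho+(m+1)^{-(j-i)}\}\le\frac14+\frac1m\le\frac12 .
$$
The retained intervals in $[0,1]$ therefore have total length $\mu\in[1/16,1/8]$.

Fix $\phi\in C_c^\infty(0,1)$ with $\int(\phi')^2=1$, and put $C_0=16\|\phi'\|_\infty^2$. At the point $t=a+ls$ of a retained interval $[a,a+l]$, define
$$
g(t)=\phi(s)/\mu,\qquad\chi(t)=l\phi'(s),\qquad W(t)=\phi'(s)^2/\mu .
$$
Set all three functions to zero elsewhere. Then $W$ is an $m$-weight, $\chi(0)=\chi(1)=0$, and
$$
|g|+|\chi|+|\chi'|\le C,\qquad|\chi''|\le CJN_J .
$$
For small $|\sigma|$, the map $t\mapsto t+\sigma\chi(t)$ preserves each retained interval. Taylor's formula for $\phi(s+\sigma\phi'(s))$ gives, uniformly in $t$,
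$$
g(t+\sigma\chi(t))=g(t)+\sigma W(t)+O(\sigma^2).\tag{9}
$$

**Step 3: Approximate invariance.** Let $\mathcal N$ be the union of the intervals of level above $J-r_*$ and the concentric triples of the intervals of level at most $r_*$. Then $|\mathcal N\cap[0,1]|\le4r_*\rho\le Cm/J$. We claim that, for $A$ as in (7),
$$
y,A(y)\notin\mathcal N\quad\Longrightarrow\quad g(A(y))=g(y)\ \text{ and }\ W(A(y))=W(y).\tag{10}
$$

Because $N_{j+1}=\xi N_j$ and $N$ divides every $N_j$, the map $A$ carries the intervals of level $j$ bijectively onto those of level $j-r$, whenever both levels exist.

Suppose $y$ lies in a retained interval $I$ of level $j$. Since $y\notin\mathcal N$, we have $r_*<j\le J-r_*$, so $A(I)$ is an interval of level $j-r$. If it were not retained, it would meet some $I'$ of level $i<j-r$. There are two possibilities.

- If $i\le r_*$, then $A(I)$ lies in the triple of $I'$. This contradicts $A(y)\notin\mathcal N$.
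- If $i>r_*$, then $A^{-1}(I')$ has level $i+r\in[1,j)$ and meets $I$. This contradicts the retention of $I$.

So $A(I)$ is retained, and $A(y)$ has the same relative position in $A(I)$ as $y$ has in $I$. The same argument applies to $A^{-1}$. This proves (10).

**Step 4: The perturbation.** Define
$$
\tilde T=T_0+\varepsilon\psi\,\chi(T_0),\qquad\tilde f=f_X\,\partial_y\tilde T .
$$
The difference
$$
\partial_y\tilde T-\partial_yT_0=\varepsilon\{\psi\,\chi'(T_0)\,\partial_yT_0+(\partial_y\psi)\,\chi(T_0)\}
$$
is bounded by $C\varepsilon$ and has Lipschitz constant at most $C\varepsilon J^2N_J$. Also $\tilde T(x,0)=0$ and $\tilde T(x,1)=1$. Hence $\tilde f$ is a smooth positive density with $T_{\tilde f}=\tilde T$. Since $\log(J^2N_J)\le CJ\log m$, the bounds (6) and (8) give (1).

Let $E=E_0\cup\{y\in\mathcal N\}\cup\{T_0(x,y)\in\mathcal N\}$. As $\partial_yT_0$ is bounded away from zero, $|E|\le Cm/J$. Outside $E$, equations (9) and (10) give
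$$
g(\tilde T)=g(y)+\varepsilon\psi W(y)+O(\varepsilon^2).
$$
On $E$, we use the boundedness of $g$, $\psi$ and $W$. This proves (2). ∎

### B.2 Proof of Lemma A.1

The operator $L$ is a transfer operator, and Step 1 is a bounded-distortion argument in the tradition of Lasota and Yorke (1973).

Let $\omega(\delta)$ be $\delta$ plus the supremum in (3). It is increasing and subadditive, and $\sum_i\omega(2^{-i})<\infty$. The words have bounded length. So the functions $\log\varphi_\theta'$ and $b_\theta:=\varphi_\theta^*w_\theta$ have modulus at most $C\omega$, uniformly in $\theta$.

Each $b_\theta$ vanishes outside $K'$. We may therefore redefine $\varphi_\theta$ outside $K$, continuously and with slope $1/2$, without changing $L$. It becomes an increasing bijection of $\mathbb R$ with Lipschitz constant at most $1/2$. With $t_0=t$ and $t_i=\varphi_{\theta_i}(t_{i-1})$,
$$
L^nk(t)=\int k(t_n)\prod_{i=1}^nb_{\theta_i}(t_{i-1})\,d\nu^{\otimes n}.\tag{11}
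$$

**Step 1: Show that $\sup_n\|L^n1\|_\infty<\infty$.** Let $|s-t|\le\eta$, and define $s_i$ in the same way as $t_i$. Then $|s_i-t_i|\le2^{-i}\eta$. If the product in (11) is nonzero, then $s_0,\ldots,s_{n-1}\in K$, $s_n\in[0,1]$, and
$$
b_{\theta_i}(t_{i-1})\le e^{C\omega(2^{-i})}\{w_{\theta_i}(s_i)+C2^{-i}\}\,\varphi_{\theta_i}'(s_{i-1}).
$$
Put $F_n=\mathbb 1_{[0,1]}$ and
$$
F_{i-1}=\int\varphi_\theta^*\{(w_\theta+C2^{-i})F_i\}\,\nu(d\theta).
$$
The preceding bound and the summability of $\omega(2^{-i})$ give $L^n1(t)\le CF_0(s)$.

A change of variables and $\sum_aw_a\le1$ give $\int F_{i-1}\le(1+CA2^{-i})\int F_i$. Hence $\int F_0\le C$. Averaging over $s\in[t-\eta,t+\eta]$ proves the claim.

**Step 2: Regularity of the iterates.** For Lipschitz $k$,
$$
\omega_{L^nk}(\delta)\le C\{2^{-n}\operatorname{Lip}(k)\,\delta+n\|k\|_\infty\,\omega(\delta)\}.\tag{12}
$$
To see this, compare (11) at two points within distance $\delta$, changing one factor at a time. Changing $k(t_n)$ gives the first term.

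Changing the $i$th weight costs at most $C\omega(\delta)$. The later factors integrate to at most $\|L^{n-i}k\|_\infty$, and the earlier factors to at most $\|L^{i-1}1\|_\infty$. Step 1 bounds both. Summing over $i$ gives (12).

**Step 3: Inversion up to a compact operator.** For $m\ge0$, put $n_m=2^m$. Given $e\in\mathcal D$, let $e_m$ be its linear interpolant on the partition of $K$ into $2^{n_m}$ equal parts. Put $\Delta_0=e_0$ and $\Delta_m=e_m-e_{m-1}$. Then $e=\sum_m\Delta_m$ uniformly, and
$$
\operatorname{Lip}(\Delta_m)\le C2^{n_m}\|\Delta_m\|_\infty,\qquad\|\Delta_m\|_\infty\le2\omega_e(2^{-n_{m-1}})\quad(m\ge1).
$$
By Cauchy condensation,
$$
\sum_mn_m\|\Delta_m\|_\infty\le C\|e\|_{\mathcal D}.\tag{13}
$$

Define the linear maps
$$
Se=\sum_m\sum_{i=0}^{n_m-1}L^i\Delta_m,\qquad Ve=\sum_mL^{n_m}\Delta_m .
$$
By Step 1 and (13), both series converge uniformly in $C_K$. Telescoping gives
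$$
(I-L)Se=e-Ve .
$$
By (12) and (13), $\omega_{Ve}\le C\|e\|_{\mathcal D}\,\omega$. The Arzelà–Ascoli theorem and dominated convergence in the norm of $\mathcal D$ show that $V$ is compact on $\mathcal D$. Hence the range of $I-V$ has finite codimension.

Finitely many further linear conditions preserve this property, so we may take
$$
\mathcal D_0=\Big\{e-Ve:\ e\in\mathcal D,\ \int w_a\,Se=0\text{ for all }a\Big\}.\qquad∎
$$

## Appendix C. Discussion and future work

The nulls of Theorem 3.1 come from a category argument, and we give no uniform bound on the detection time. The theorem shows that an impossibility result covering all continuous nulls is false. For the smooth nulls used in practice, Theorem 4.2 shows that omnibus consistency requires bets outside Definition 2.1, such as bets on several transformed coordinates jointly.

Two questions remain open. The first is the endpoint $\beta=1$ in Corollary 4.1. The second is the exact threshold for $\mathcal R_{\rm all}$. For that family, we have proved generic identification when $\beta<1$ and failure for all positive $C^1$ nulls, but have not settled the classes in between.
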